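\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Finite-Sample Coverage of Bayesian Simultaneous Credible Bands for Gaussian Growth Curves with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the error covariance of a polynomial regression is known up to a scalar, the Bayesian simultaneous credible band (BSCB) under the independent Jeffreys prior is an exact confidence band. The symmetry behind this fact is lost when the covariance is unknown. We show that a finite-sample guarantee survives. Consider $n$ independent subjects measured at common covariate values, with Gaussian errors having a common unknown covariance. Base the posterior on the subject-level estimates of the $d$ coefficients, whose covariance is $\Sigma$. Under the prior $|\Sigma|^{-1/2}$, the $(1-\alpha)$ BSCB has frequentist coverage at least $1-\alpha$ for every $n\ge2d+1$, every $\alpha$, every $\Sigma$ and every covariate interval. Its excess coverage is uniformly $O(1/n)$ for fixed $d$. The independent Jeffreys prior gives the same guarantee once $n$ exceeds a threshold, which we do not compute, depending only on $d$ and $\alpha$. For that prior we also give an explicit coverage bound for every $n\ge d+2$, and prove validity for every $n\ge d+1$ if the shape of the band is fixed in advance. The results hold for any family of linear contrasts, and in that generality the Jeffreys exponent cannot be increased.
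\end{abstract}

\section{Introduction}

A simultaneous confidence band encloses a whole regression curve with a stated probability, so that conclusions can be drawn at any number of doses or times with one error rate. Yang, Han, Liu and Hall (2026) study its Bayesian counterpart for polynomial regression. Their Bayesian simultaneous credible band (BSCB) is the posterior mean plus or minus a multiple of the posterior standard deviation, with the multiple chosen to give posterior probability $1-\alpha$. They show that under the independent Jeffreys prior it coincides with the exact frequentist band.

Their model has error covariance $\sigma^2V$ with $V$ known. In their example motivated by longitudinal trials, this means knowing the autocorrelation. In practice the within-patient covariance is unknown, as it is in the random-effects models which they name as an extension. The shape of the band and its critical constant then depend on an estimated matrix, and the maximal $t$ statistic is no longer a pivot. Is the credible band still a confidence band?

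Frequentist methods for unknown covariance fall into three groups.
(i) Projection of Hotelling's ellipsoid (Roy and Bose, 1953; Hoel, 1954; Rao, 1959) is valid for every sample size. It protects all linear combinations of the coefficients, so it remains conservative for a polynomial curve as $n\to\infty$.
(ii) Plug-in, tube and degrees-of-freedom approximations adapt to the curve (Sun, Raz and Faraway, 1999; Hothorn, Bretz and Westfall, 2008; Pallmann, Ritz and Hothorn, 2018; Telschow and Schwartzman, 2019; arXiv:2612.45061). They are supported by asymptotic theory and simulation.
(iii) Tests that condition on the matrix of sums of squares about the hypothesized mean are exact (L\"auter, 1996; Langsrud, 2005). For a maximal $t$ statistic their critical value changes with the hypothesis, so inverting them gives an implicitly defined set.

On the Bayesian side, the Jeffreys credible ellipsoid is Hotelling's confidence ellipsoid (Geisser and Cornfield, 1963). Further exact matching results use group invariance or special scalar parameters (Severini, Mukerjee and Ghosh, 2002; Berger and Sun, 2008). They do not apply here, because a general linear transformation does not preserve the set of vectors $(1,x,\dots,x^p)$. Simultaneous credible bands such as those of Montiel Olea and Plagborg-M\o ller (2019) have an asymptotic justification. We know of no earlier finite-sample guarantee for the BSCB with an unstructured covariance.

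We obtain three results for replicated Gaussian curves with $d=p+1$ coefficients. First, a simple prior makes the BSCB a confidence band for all $n\ge2d+1$, all levels and all covariances. This yields a valid band that is never wider than the projection band and, unlike it, is asymptotically exact. Second, the independent Jeffreys prior is valid for all $n\ge n_0(d,\alpha)$, simultaneously for all covariances and all families of contrasts, and no larger exponent has this property. The reason is an identity that writes the leading term of a coverage bound as a sum of three nonnegative quantities. Third, if the shape of the band is fixed in advance, the Jeffreys prior is valid for all $n\ge d+1$.

Section~\ref{s:method} defines the bands, and Section~\ref{s:theory} states the results. Section~\ref{s:practice} gives recommendations, and Section~\ref{s:disc} discusses what remains open. All proofs are in the appendices.

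\section{Methodology}\label{s:method}

\subsection{Preliminaries}

Each of $n$ subjects is measured at the same $q$ covariate values, and
\[
Y_i=X\theta+e_i,\qquad e_1,\dots,e_n\ \text{i.i.d. }\cN_q(0,\Omega).
\]
The matrix $X$ has rows $(1,x_l,\dots,x_l^p)$ and rank $d=p+1\ge2$. The covariance $\Omega$ is an unknown positive definite matrix. Fix any positive definite working covariance $V$. The subject-level estimates
\begin{equation}\label{e:model}
\hat\theta_i=(X^TV^{-1}X)^{-1}X^TV^{-1}Y_i\quad\text{are i.i.d. }\cN_d(\theta,\Sigma),
\end{equation}
with $\Sigma$ unknown and positive definite, whether or not $V$ is correct. All inference below is based on them. In the random coefficient model $\Omega=XDX^T+\sigma^2V$ of Rao (1965), the discarded residuals are independent of the $\hat\theta_i$ and their law involves only $\sigma^2$. Assume $n\ge d+1$ and put
\[
\hat\theta=\frac1n\sum_i\hat\theta_i,\qquad
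W=\sum_i(\hat\theta_i-\hat\theta)(\hat\theta_i-\hat\theta)^T,\qquad \nu=n-d.
\]

We want intervals for $\bm x^T\theta$ simultaneously over $\bm x\in\cX$. A \emph{polynomial band} has $\cX=\{(1,x,\dots,x^p)^T:a<x<b\}$ with $a<b$ finite. We allow any nonempty $\cX\subset\R^d\setminus\{0\}$, which also covers changes from baseline, derivatives of the curve, pairwise comparisons and multiple endpoints.

\subsection{Posterior estimation}

Consider the priors $|\Sigma|^{-\gamma/2}\,d\theta\,d\Sigma$. Integrating out $\Sigma$ gives a posterior density proportional to
\[
\{1+n(\theta-\hat\theta)^TW^{-1}(\theta-\hat\theta)\}^{-(k+d)/2},\qquad k=n+\gamma-2d-1,
\]
provided $k>0$. Write $T_k=G/\chi_k$, where $G\sim\cN_d(0,I)$ and $\chi_k^2$ is an independent chi-squared variable. Then $\sqrt n(\theta-\hat\theta)$ has the posterior law of $W^{1/2}T_k$. The independent Jeffreys prior has $\gamma=d+1$ and $k=n-d$. The prior $|\Sigma|^{-1/2}$ has $k=n-2d$, and the flat prior has $k=n-2d-1$.

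\subsection{Computation of the critical constant}

Let $\Lambda_k(W)$ be the $(1-\alpha)$ quantile, for fixed $W$, of
\[
\sup_{\bm x\in\cX}\frac{|\bm x^TW^{1/2}T_k|}{\sqrt{\bm x^TW\bm x}}.
\]
The BSCB is
\begin{equation}\label{e:band}
\bm x^T\hat\theta\pm\Lambda_k(W)\sqrt{\bm x^TW\bm x/n},\qquad \bm x\in\cX.
\end{equation}
Its posterior simultaneous coverage is exactly $1-\alpha$. For $k>2$ the posterior covariance is proportional to $W$, so \eqref{e:band} is the construction of Yang et al.\ (2026), and their simulation algorithm computes it. Our results concern the exact quantile. We write $\CP_k$ for the frequentist probability that \eqref{e:band} contains $\bm x^T\theta$ for all $\bm x\in\cX$.

\subsection{Comparison with the projection band}

The projection band replaces $\Lambda_k(W)$ by the $(1-\alpha)$ quantile $\Lambda_H$ of $|T_\nu|$. Thus $\Lambda_H^2=(d/\nu)F^{\alpha}_{d,\nu}$, where $F^\alpha_{d,\nu}$ is the upper $\alpha$ point of the $F$ distribution. By the Cauchy--Schwarz inequality,
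\[
\bar\Lambda:=\sup_W\Lambda_\nu(W)\le\Lambda_H.
\]
The difference can be large. As $n\to\infty$, $n\Lambda_H^2$ tends to a $\chi^2_{p+1}$ quantile, which grows linearly in $p$. For a polynomial band the corresponding limit is at most $2\log\{(p+1)/\alpha\}$, by Rice's formula and the fact that a nonzero polynomial of degree $p$ has at most $p$ zeros.

\section{Theoretical properties}\label{s:theory}

Throughout, model \eqref{e:model} holds, $d\ge2$ and $0<\alpha<1$.

\subsection{Finite-sample validity of the BSCB}

\begin{theorem}\label{t:all}
Let $n\ge2d+1$ and $0<k\le n-2d$. Then
\[
\CP_k\ge1-\alpha\qquad\text{for every }\alpha,\ \cX,\ \theta\text{ and }\Sigma.
\]
The same holds if $\Lambda_k(W)$ in \eqref{e:band} is replaced by $\min\{\Lambda_k(W),\Lambda_H\}$.
\end{theorem}

The theorem covers the prior $|\Sigma|^{-1/2}$ and, for $n\ge2d+2$, the flat prior. Its proof in Appendix~\ref{a:all} shows that the band contains an exact confidence set for every data set. The next result, proved in Appendix~\ref{a:rest}, limits the conservatism.

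\begin{proposition}\label{p:upper}
For fixed $d$ and $\gamma$ there is a constant $C$ such that $\CP_k\le1-\alpha+C/n$ for all $\alpha,\cX,\theta,\Sigma$ and all $n\ge d+1$ with $k=n+\gamma-2d-1>0$.
\end{proposition}

\subsection{The independent Jeffreys prior}

\begin{theorem}\label{t:J}
\begin{enumerate}
\item[(a)] There is $n_0=n_0(d,\alpha)$ such that, for all $n\ge n_0$,
\[
\CP_{n-d}\ge1-\alpha\qquad\text{for every }\cX,\ \theta\text{ and }\Sigma.
\]
The inequality is strict for polynomial bands.
\item[(b)] For every $n\ge d+2$ and every $\cX,\theta,\Sigma$,
\begin{equation}\label{e:explicit}
\CP_{n-d}\ge1-\alpha\,\sqrt{1+\bar\Lambda^2}\;
\frac{\Gamma(\frac{\nu-1}2)\Gamma(\frac{n-1}2)}{\Gamma(\frac\nu2)\Gamma(\frac{n-2}2)}.
\end{equation}
\item[(c)] Let $n\ge d+1$ and $k>n-d$. Then $\CP_k<1-\alpha$ for $\cX=\R^d\setminus\{0\}$. For a straight-line band $(p=1)$ on any interval, $\CP_k<1-\alpha$ for some $\Sigma$.
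\end{enumerate}
\end{theorem}

The constant $\Lambda_k(W)$ decreases in $k$. Parts (a) and (c) therefore give a complete answer for $n\ge n_0(d,\alpha)$: a prior $|\Sigma|^{-\gamma/2}$ with a proper posterior gives valid bands for all $\cX$ and $\Sigma$ if and only if $\gamma\le d+1$. The threshold $n_0$ does not deteriorate when $\Sigma$ is nearly singular or the interval is very short or very long. The proof is in Appendix~\ref{a:J}, and the identity behind it is \eqref{e:sos}.

\subsection{Bands of prespecified shape}

Let $s>0$ be a nonrandom function on $\cX$ with $\bm x/s(\bm x)$ bounded. Put $\|y\|_s=\sup_{\bm x\in\cX}|\bm x^Ty|/s(\bm x)$, and let $\Lambda^s(W)$ be the $(1-\alpha)$ quantile of $\|W^{1/2}T_\nu\|_s$. The Jeffreys credible band of shape $s$ is $\bm x^T\hat\theta\pm\Lambda^s(W)s(\bm x)/\sqrt n$.

\begin{theorem}\label{t:shape}
For every $n\ge d+1$ and every $\alpha,\cX,s,\theta,\Sigma$, the Jeffreys credible band of shape $s$ has frequentist coverage at least $1-\alpha$.
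\end{theorem}

For a polynomial band, $s=1$ gives constant width. The choice $s(\bm x)^2=\bm x^T(X^TV^{-1}X)^{-1}\bm x$ gives the hyperbolic shape for a guessed covariance $V$, and the guarantee holds however wrong the guess is. The proof is in Appendix~\ref{a:rest}.

\section{Practical recommendations}\label{s:practice}

If a guarantee at the nominal level is required, one can use Theorem~\ref{t:all} with $k=n-2d$, capped at $\Lambda_H$. The cap matters when $n$ is small. If a reasonable working covariance is available before the study, Theorem~\ref{t:shape} gives a guarantee with $d$ more degrees of freedom.

For the Jeffreys band \eqref{e:band}, inequality \eqref{e:explicit} can be evaluated with $\Lambda_H$ in place of $\bar\Lambda$. For a quadratic curve the ratio of gamma functions is $\nu/(\nu-1)$. At the sample sizes considered by Yang et al.\ (2026), now counting subjects, the 95\% band has the following guarantees for every covariance and interval.
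\begin{center}
\begin{tabular}{lcccc}
\toprule
$n$&20&50&100&200\\
\midrule
Coverage is at least&0.933&0.944&0.947&0.948\\
\bottomrule
\end{tabular}
\end{center}
Since $\Lambda_H$ is of order $\alpha^{-1/\nu}$ as $\alpha\to0$, the bound tends to one when $\nu\ge2$. Any required coverage can thus be certified by raising the credibility level.

\section{Discussion}\label{s:disc}

With unknown covariance, the equality between posterior probability and frequentist coverage gives way to an inequality in the safe direction, under the conditions of Section~\ref{s:theory}. The proofs use only a normal vector and an independent Wishart matrix with the same covariance. The coverage statements therefore also apply to the difference between two treatment curves with a common covariance, after rescaling, with $n-1$ equal to the pooled degrees of freedom.

We have not proved that the Jeffreys band \eqref{e:band} is valid at every sample size, and we have not computed $n_0(d,\alpha)$. Theorems~\ref{t:all} and~\ref{t:J}(c) place the largest universally valid $k$ between $n-2d$ and $n-d$ for each $n\ge2d+1$. Our arguments also need independent subjects with a common design. They do not cover missing visits or a single series with unknown autocorrelation.

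\appendix

\section{Reduction and auxiliary results}\label{a:red}

\subsection{Conditioning}

We use the conditioning that underlies the tests of L\"auter (1996) and Langsrud (2005). Put
\[
Z=\sqrt n(\hat\theta-\theta),\qquad A=W+ZZ^T,\qquad \xi=A^{-1/2}Z.
\]
For $N>d$, let $\xi_N$ denote the first $d$ coordinates of a uniform point on the unit sphere of $\R^N$. We can realize $Z$ as the first row of an $n\times d$ matrix $\mathsf G$ with i.i.d.\ $\cN_d(0,\Sigma)$ rows and $A=\mathsf G^T\mathsf G$. Left multiplication by an orthogonal matrix preserves $A$ and the law of $\mathsf G$. Hence, given $A$, the matrix $\mathsf GA^{-1/2}$ is a uniform orthonormal frame, and $\xi$ has the law of $\xi_n$.

From now on we condition on $A$, except in the proof of Theorem~\ref{t:J}(c). Let $U$ be the closure of $\{\pm A^{1/2}\bm x/|A^{1/2}\bm x|:\bm x\in\cX\}$, and let
\[
f(y)=\max_{u\in U}u\cdot y.
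\]
This is a seminorm with $f(y)\le|y|$. Define
\[
r=f(\xi),\qquad \lambda=\frac r{\sqrt{1-r^2}},\qquad \delta=\sqrt{1-|\xi|^2},\qquad \tau=\xi/\delta.
\]
Almost surely $0<r\le|\xi|<1$. The vector $\tau$ has the law of $T_\nu$, and $\Lambda_\nu(A)$ is the $(1-\alpha)$ quantile of $f(T_\nu)$.

In these coordinates $W$ becomes $W_\xi=I-\xi\xi^T$. The observed statistic $\sup_{\cX}|\bm x^TZ|/\sqrt{\bm x^TW\bm x}$ equals $\lambda$. Thus \eqref{e:band} fails to cover exactly when $p_k(\xi)<\alpha$, where
\begin{equation}\label{e:pk}
p_k(\xi)=P\Big\{u\cdot W_\xi^{1/2}T_k>\lambda\sqrt{1-(u\cdot\xi)^2}\ \text{ for some }u\in U\Big\}.
\end{equation}
In this and similar expressions $\xi$ is held fixed. We also write $p_0(r)=P\{f(\xi_n)>r\}$, so that $p_0(f(\xi))$ is uniform on $(0,1)$.

\subsection{Two lemmas}

The first lemma is a form of the inequality of Anderson (1955).

\begin{lemma}\label{l:and}
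Let $K$ be closed, convex and symmetric. Let $Y$ be a symmetric log-concave random vector, possibly supported on a subspace. Then $P\{Y+y\in K\}$ is even in $y$ and nonincreasing along rays from the origin. In particular, adding an independent vector to $Y$ cannot increase the probability of $K$.
\end{lemma}

\begin{proof}
The function is even by symmetry and log-concave by Pr\'ekopa (1973).
\end{proof}

We apply this to $t$ vectors conditionally on their denominators. The second lemma uses the fact that Voronoi cells are star-shaped, an idea familiar from the study of parallel sets (Kneser, 1951).

\begin{lemma}\label{l:vor}
Let $N>d$.
\begin{enumerate}
\item[(i)] If $0<\varrho<1$ and $t=\varrho/\sqrt{1-\varrho^2}$, then $P\{f(\xi_N)>\varrho\}\ge P\{f(T_{N-1})>t\}$.
\item[(ii)] Let $\beta=(1-|\xi_N|^2)/(1-f(\xi_N)^2)$, and let $B\sim\mathrm{Beta}(\frac{N-d}2,\frac{d-1}2)$ be independent of $\xi_N$. If $\phi$ is bounded, continuous and nonincreasing in its second argument, then $E\phi(f(\xi_N),\beta)\le E\phi(f(\xi_N),B)$.
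\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat finite $U$, and then to pass to the limit along increasing finite symmetric sets with dense union. For $u\in U$ write $\xi_N=su+\sqrt{1-s^2}\,w$ with $w\perp u$. Here $s$ and $w$ are independent, $s$ has a density $g$ not depending on $u$, $w$ is spherically symmetric in $u^\perp$, and $1-|w|^2$ has the law of $B$. Up to a null set, $u$ is the unique maximizer in $f(\xi_N)$ if and only if $s>0$ and
\[
w\in K_u(s):=\Big\{w:\ u'\cdot w\le\frac{s}{\sqrt{1-s^2}}(1-u\cdot u')\ \text{ for all }u'\in U\Big\}.
\]
The set $K_u(s)$ is convex, contains $0$ and increases with $s$.

(i) The density of $f(\xi_N)$ on $(0,1)$ is $gL$, where $L(s)=\sum_uP\{w\in K_u(s)\}$ is nondecreasing. The vector $T_{N-1}$ has the law of $(\chi_N/\chi_{N-1})\xi_N$, with all three variables independent. Put $\psi(s)=P\{s\chi_N/\chi_{N-1}>t\}$. Both $\int_0^1\psi g$ and $\int_\varrho^1g$ equal $P\{G_1/\chi_{N-1}>t\}$. The difference between the two sides of (i) is therefore
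\[
\int_0^1\{1_{s>\varrho}-\psi(s)\}\{L(s)-L(\varrho)\}g(s)\,ds\ge0.
\]

(ii) On the cell of $u$ we have $f(\xi_N)=s$ and $\beta=1-|w|^2$. Fix $s$ and the direction of $w$. The indicator of $K_u(s)$ is nonincreasing in $|w|$, while $\phi(s,1-|w|^2)$ is nondecreasing. Their covariance is thus nonpositive. Integrate and sum over $u$.
\end{proof}

\section{Proof of Theorem \ref{t:all}}\label{a:all}

Since $\Lambda_k$ decreases in $k$, take $k=n-2d$. Put $t=f(\tau)=r/\delta$. We prove the pointwise inequality
\begin{equation}\label{e:key}
p_k(\xi)\ge P\{f(T_\nu)>t\}.
\end{equation}

\emph{Step 1: removing the estimated standard errors.}
Choose $u\in U$ with $u\cdot\xi=r$. Write $\xi=ru+\sqrt{1-r^2}\,w$ with $w\perp u$, so that $\delta^2=(1-r^2)(1-|w|^2)$. Decompose
\[
T_k=\frac{mu+T'}{\sqrt{1-m^2}},\qquad |m|<1,\quad T'\perp u.
\]
Then $1+|T_k|^2=(1+|T'|^2)/(1-m^2)$. A change of variables shows that $m$ and $T'$ are independent, that $m$ has density proportional to $(1-m^2)^{k/2-1}$, and that $T'$ has the law of $G'/\chi_{k+1}$ with $G'$ standard normal in $u^\perp$.

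Let $R$ map $u$ to $\sqrt{1-r^2}\,u-rw$ and act as $(I-ww^T)^{1/2}$ on $u^\perp$. Multiplication gives $RR^T=W_\xi$, so $RT_k$ may replace $W_\xi^{1/2}T_k$ in \eqref{e:pk}. Direct substitution gives
\[
RT_k=\frac{y-rm\xi}{\sqrt{1-r^2}\sqrt{1-m^2}},\qquad\text{where}\quad
y=mu+\sqrt{1-r^2}\,(I-ww^T)^{1/2}T'.
\]
Suppose that $u'\cdot y>r$ for some $u'\in U$, and put $m'=u'\cdot\xi$. Since $(1-mm')^2-(1-m^2)(1-m'^2)=(m-m')^2$,
\[
u'\cdot RT_k>\lambda\,\frac{1-mm'}{\sqrt{1-m^2}}\ge\lambda\sqrt{1-m'^2}.
\]
Hence $p_k(\xi)\ge P\{f(y)>r\}$.

\emph{Step 2: three applications of Lemma~\ref{l:and}.}
Let $m_0$ be independent of $T'$, with density proportional to $(1-m_0^2)^{\nu/2-1}$ on $(-1,1)$. As $\nu\ge k$, $|m_0|$ is stochastically smaller than $|m|$. Replacing $m$ by $m_0$ therefore cannot increase $P\{f(y)>r\}$.

Next, $m_0$ is log-concave because $\nu\ge2$, and $(1-r^2)(I-ww^T)\succeq\delta^2I$. Given $\chi_{k+1}$, the second summand of $y$ thus has the law of $\delta T'$ plus an independent Gaussian vector, which may be dropped. So
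\[
p_k(\xi)\ge P\{f(m_0u+\delta T')>r\}=P\{f(m_0u/\delta+T')>t\}.
\]
Finally, $\delta^2+r^2\le1$ gives $1/\delta\ge\sqrt{1+t^2}$, so the coefficient of $m_0u$ may be lowered to $\sqrt{1+t^2}$. With $\varrho=t/\sqrt{1+t^2}$, we obtain
\[
p_k(\xi)\ge P\{f(y_0)>\varrho\},\qquad y_0=m_0u+\sqrt{1-\varrho^2}\,T'.
\]

\emph{Step 3: comparison with a spherical law.}
Because $k+1=\nu+1-d$, the vector
\[
\zeta=m_0u+\sqrt{\frac{1-m_0^2}{1+|T'|^2}}\;T'
\]
has the law of $\xi_{\nu+1}$. We claim that $f(\zeta)>\varrho$ implies $f(y_0)>\varrho$. If $|m_0|>\varrho$, this follows from $f(y_0)\ge|u\cdot y_0|=|m_0|$. Otherwise $f(m_0u)\le\varrho$. Also $|\zeta|\ge f(\zeta)>\varrho$, so
\[
\frac{1-m_0^2}{1+|T'|^2}=1-|\zeta|^2<1-\varrho^2.
\]
Thus $\zeta$ lies on the segment from $m_0u$ to $y_0$, and convexity of $f$ proves the claim. Lemma~\ref{l:vor}(i) with $N=\nu+1$ now gives \eqref{e:key}.

\emph{Step 4: conclusion.}
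By \eqref{e:key}, $\lambda>\Lambda_k(W)$ implies $f(\tau)>\Lambda_\nu(A)$. So does $\lambda>\Lambda_H$, because $f(\tau)\ge\lambda$ and $\Lambda_H\ge\Lambda_\nu(A)$. Given $A$, the event $f(\tau)>\Lambda_\nu(A)$ has probability exactly $\alpha$. Both assertions follow. \qed

\section{Proof of Theorem \ref{t:J}}\label{a:J}

\subsection{A lower bound for the posterior tail}

Let $d\omega$ be the uniform probability on the unit sphere of $\R^d$. Let $u(\omega)\in U$ be a measurable maximizer in $f(\omega)$. It equals $\nabla f(\omega)$ almost everywhere. Let $\Pi_\omega$ be the orthogonal projection onto the span of $\omega$ and $u(\omega)$, and put
\[
v(\omega)=1-f(\omega)^2,\qquad \Psi_n(\ell,v)=P\{n|\xi_n|^2(1-v)>\ell^2\}.
\]
Then $p_0(r)=\int\Psi_n(\sqrt n\,r,v(\omega))\,d\omega$. Define
\[
J_\xi(\omega)=\frac{\delta}{\{1-(\omega\cdot\xi)^2\}^{d/2}},\qquad
\rho_\xi(\omega)=\frac{1-r^2}{1-(u(\omega)\cdot\xi)^2}\cdot\frac{1-|\Pi_\omega\xi|^2}{1-(\omega\cdot\xi)^2}.
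\]

\begin{lemma}\label{l:tr}
We have $\int J_\xi\,d\omega=1$ and
\[
p_\nu(\xi)\ge\int J_\xi\,\Psi_n(\sqrt n\,r,\rho_\xi v)\,d\omega\ge\delta\,p_0(r).
\]
\end{lemma}

\begin{proof}
The direction $\omega$ of $W_\xi^{-1/2}T_\nu$ is independent of $|T_\nu|$ and has the angular Gaussian density $J_\xi$ (Tyler, 1987). Let $c$ be the absolute cosine between $\omega$ and $u(\omega)$ in the inner product $W_\xi$. Using only $\pm u(\omega)$ in \eqref{e:pk} gives $p_\nu(\xi)\ge P\{|T_\nu|c>\lambda\}$.

The Gram determinant of $\omega$ and $u(\omega)$ in that inner product is $v(1-|\Pi_\omega\xi|^2)$. Hence $(1-r^2)(1-c^2)=\rho_\xi v$, and $|T_\nu|c>\lambda$ is equivalent to
\[
\frac{|T_\nu|^2}{1+|T_\nu|^2}\,(1-\rho_\xi v)>r^2.
\]
The first factor has the law of $|\xi_n|^2$, which proves the first inequality. The second holds because $J_\xi\ge\delta$ and both factors of $\rho_\xi$ are at most one.
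\end{proof}

\subsection{Positivity of the leading term}

In this subsection and the next, $c$ and $C$ are positive constants depending only on $(d,\alpha)$. All $O$ and $o$ terms are uniform in $U$. Let $\mathcal I$ be the closed interval from half the $(1-\alpha)$ quantile of $\chi_1$ to twice that of $\chi_d$. Put
\[
\varepsilon=\int v(\omega)\,d\omega.
\]
This vanishes exactly when $U$ is the whole sphere, where the Jeffreys band is exact. To obtain a threshold free of $U$, we must therefore bound both the gain and the remainder by multiples of $\varepsilon$.

Let $H_n(s)=P\{\sqrt n|\xi_n|>s\}$, $H(s)=P\{\chi_d>s\}$ and $h(s)=-sH'(s)\propto s^de^{-s^2/2}$. The density $-H_n'$ is proportional to $s^{d-1}(1-s^2/n)_+^{\nu/2-1}$. For large $n$, $H_n$ and its first two derivatives are thus bounded by $Ce^{-s^2/8}$, and they converge locally uniformly to those of $H$. Consequently
\begin{equation}\label{e:smooth}
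\Psi_n(\ell,v)\longrightarrow\Psi(\ell,v):=H(\ell/\sqrt{1-v})\quad\text{in }C^2(\mathcal I\times[0,1]).
\end{equation}

Put $z=\sqrt n\,\xi$ and $\ell=f(z)$. For $|z|^2\le n/2$,
\[
J_\xi=1+\frac{d(\omega\cdot z)^2-|z|^2}{2n}+O(|z|^4/n^2),\qquad
\rho_\xi=1-\frac{S(z,\omega)}n+O(|z|^4/n^2),
\]
where $S(z,\omega)=\ell^2+|\Pi_\omega z|^2-(u(\omega)\cdot z)^2-(\omega\cdot z)^2$. Since $\int J_\xi\,d\omega=1$, Lemma~\ref{l:tr} bounds $p_\nu(\xi)-p_0(r)$ below by
\[
\int\Big[(J_\xi-1)\{\Psi_n(\ell,v)-\Psi_n(\ell,0)\}+J_\xi\{\Psi_n(\ell,\rho_\xi v)-\Psi_n(\ell,v)\}\Big]d\omega.
\]
Each difference in braces carries a factor $v$. For $\ell\in\mathcal I$, Taylor's formula and \eqref{e:smooth} give
\begin{equation}\label{e:exp}
p_\nu(\xi)\ge p_0(r)+\frac{D_n(z)}{2n}-C\varepsilon\frac{|z|^4}{n^2},
\end{equation}
where
\[
D_n(z)=\int\Big[\{d(\omega\cdot z)^2-|z|^2\}\{\Psi_n(\ell,v)-\Psi_n(\ell,0)\}-2v\,S(z,\omega)\,\partial_v\Psi_n(\ell,v)\Big]d\omega
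\]
and $|D_n(z)|\le C\varepsilon|z|^2$. Define $D$ in the same way with $\Psi$ in place of $\Psi_n$.

Now fix $\ell\in\mathcal I$ and let $\kappa=\int h(\ell/f)\,d\omega$. Since $f\ge1/2$ on a spherical cap of fixed size, $c\le\kappa\le C$. Let $\omega$ have density $h(\ell/f)/\kappa$, and put $z=\ell\omega/f(\omega)$ and $u=u(\omega)$. Thus $z$ is a standard normal vector conditioned on $f(z)=\ell$. Let $(\omega',z',u')$ be an independent copy, with expectation $E'$, and put
\[
m=u\cdot z',\qquad m'=u'\cdot z,\qquad M=E(zu^T)/\ell.
\]
Note that $|m|,|m'|\le\ell\le|z|$ and $\tr M=1$.

\begin{lemma}\label{l:sos}
We have $ED(z)=\kappa Q$, where
\begin{equation}\label{e:sos}
Q=d\,\|M-I/d\|_F^2+\tfrac12E(m-m')^2+E\Big[(|z|^2-\ell^2)\Big(1-\frac{mm'}{\ell^2}\Big)\Big].
\end{equation}
All three terms are nonnegative, and $Q\ge c\varepsilon$.
\end{lemma}

\begin{proof}
For a matrix $R$, the tangent field $R\omega-(\omega^TR\omega)\omega$ has spherical divergence $\tr R-d\,\omega^TR\omega$. For $F\in\{H,h\}$ the function $F(\ell/f)$ is Lipschitz on the sphere. Writing $F^\sharp(s)=-sF'(s)$, integration by parts gives
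\begin{equation}\label{e:ibp}
\int(d\,\omega^TR\omega-\tr R)F(\ell/f)\,d\omega
=\int\Big\{\frac{u(\omega)^TR\omega}{f(\omega)}-\omega^TR\omega\Big\}F^\sharp(\ell/f)\,d\omega.
\end{equation}
Here $H^\sharp=h$ and $h^\sharp(s)=(s^2-d)h(s)$. We use \eqref{e:ibp} three times.

First, $F=H$ with antisymmetric $R$ shows that $M$ is symmetric.

Second, $F=H$ and $R=zz^T$ show that the first part of $D(z)$ equals $\kappa E'\{m'(z\cdot z')/\ell-(\omega'\cdot z)^2\}$. The term containing $\Psi(\ell,0)$ integrates to zero. For the second part, $-2v\,\partial_v\Psi=h(\ell/f)\,v/f^2$. With $v$ and $f$ evaluated at $\omega'$,
\[
v|\Pi_{\omega'}z|^2=m'^2+(\omega'\cdot z)^2-2fm'(\omega'\cdot z),
\]
and hence
\[
\frac v{f^2}S(z,\omega')=|z'|^2-\ell^2+m'^2+(\omega'\cdot z)^2-\frac{2m'(z\cdot z')}\ell.
\]
Adding the two parts,
\begin{equation}\label{e:D}
D(z)=\kappa E'\{|z'|^2-\ell^2+m'^2-m'(z\cdot z')/\ell\}.
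\end{equation}

Third, $F=h$ and $R=zu^T$ give
\[
E'\{m(z\cdot z')\}/\ell=1+E'\{(|z'|^2-d)\,mm'\}/\ell^2.
\]
Exchanging the two copies shows that $E\{m'(z\cdot z')\}=E\{m(z\cdot z')\}$. Substituting into the expectation of \eqref{e:D},
\[
\frac{ED(z)}\kappa=\frac{d\,E(mm')}{\ell^2}-1+E(m'^2-mm')+E\Big[(|z'|^2-\ell^2)\Big(1-\frac{mm'}{\ell^2}\Big)\Big].
\]
Now $E(mm')/\ell^2=\tr M^2$, and $M$ is symmetric with trace one. Together with exchangeability, this proves \eqref{e:sos}.

For the lower bound, if $\|M-I/d\|_F>1/8$, then $Q\ge d/64\ge c\varepsilon$. Otherwise, wherever $f(\omega)\ge1/2$ we have $|z|\le2\ell$ and
\[
E'(1-mm'/\ell^2)=1-u^TMz/\ell\ge1-1/d-1/4\ge1/4.
\]
On that set the density of $\omega$ is at least $c$, and $|z|^2-\ell^2\ge\ell^2v$. So $Q\ge c\int_{f\ge1/2}v\,d\omega$. This integral equals $\varepsilon$ if $f\ge1/2$ everywhere. If not, $f$ takes the value $3/4$, because the sphere is connected. Being $1$-Lipschitz, $f$ then lies in $[5/8,7/8]$ on a cap of fixed size, and the integral is at least $c\ge c\varepsilon$.
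\end{proof}

\subsection{Proof of part (a)}

Let $P_n(\ell)=\int\Psi_n(\ell,v)\,d\omega=p_0(\ell/\sqrt n)$. Define $\ell_n$ by $P_n(\ell_n)=\alpha$, and define $\ell_*$ likewise from $\Psi$. The number $\ell_n$ lies between the $(1-\alpha)$ quantiles of $\sqrt n|u\cdot\xi_n|$, for $u\in U$, and of $\sqrt n|\xi_n|$. For large $n$ it therefore lies in $\mathcal I$, at distance at least $c$ from the endpoints. The cap on which $f\ge1/2$ gives $-P_n'\ge c$ on $\mathcal I$. By \eqref{e:smooth}, $\ell_n-\ell_*=o(1)$. Put $g_n=-P_n'(\ell_n)$ and $\eta_n=(\log n)^3/n$.

Call $z$ \emph{rejected} if $p_\nu(z/\sqrt n)<\alpha$. For large $n$,
\begin{equation}\label{e:acc}
\text{no $z$ with $|z|\le C\log n$ and $f(z)<\ell_n-\eta_n$ is rejected.}
\end{equation}
Indeed, for such $z$ Lemma~\ref{l:tr} gives $p_\nu\ge(1-|z|^2/n)(\alpha+c\eta_n)>\alpha$.

Let $\mathcal G_n=\{\omega:f(\omega)\ge1/\log n\}$. By \eqref{e:acc}, a rejected point with direction outside $\mathcal G_n$ has $|z|\ge c\log n$. Such points have probability at most $Ce^{-c(\log n)^2}$. They can exist only if $f<1/2$ somewhere on the sphere, and then $\varepsilon\ge c$. Their contribution is thus $o(\varepsilon/n)$ in all cases.

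For $\omega\in\mathcal G_n$ put $z_\omega=\ell_n\omega/f(\omega)$, so that $|z_\omega|\le C\log n$. Suppose that $z=\ell\omega/f(\omega)$ is rejected and $\ell\le\ell_n+\eta_n$. By \eqref{e:acc}, $|\ell-\ell_n|\le\eta_n$. From \eqref{e:smooth} and the definition of $D_n$,
\[
P_n(\ell)-\alpha=-g_n(\ell-\ell_n)\{1+O(\eta_n)\},\qquad
D_n(z)=D_n(z_\omega)+O(\varepsilon\eta_n\log^2n).
\]
Inserting these into \eqref{e:exp} gives
\[
\ell-\ell_n\ge\Delta(\omega):=\frac{D_n(z_\omega)}{2ng_n}-C\varepsilon\frac{(\log n)^5}{n^2}.
\]
For large $n$ we have $|\Delta|\le C\varepsilon(\log n)^2/n\le\eta_n$, so this inequality also holds when $\ell>\ell_n+\eta_n$. Integrating over rays and using Taylor's formula,
\begin{align*}
P(\text{rejection}\mid A)
&\le\int_{\mathcal G_n}\Psi_n(\ell_n+\Delta(\omega),v)\,d\omega+o(\varepsilon/n)\\
&\le\alpha-\frac1{2n}\int_{\mathcal G_n}D_n(z_\omega)\,\frac{-\partial_\ell\Psi_n(\ell_n,v)}{g_n}\,d\omega+o(\varepsilon/n).
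\end{align*}

Put $z_\omega^*=\ell_*\omega/f(\omega)$, and take $\ell=\ell_*$ in the definitions of $\kappa$ and $Q$. By \eqref{e:smooth}, uniformly in $\omega$,
\[
D_n(z_\omega)/|z_\omega|^2=D(z^*_\omega)/|z^*_\omega|^2+o(\varepsilon),
\]
and both sides are $O(\varepsilon)$. By the Gaussian bound on $H_n'$ and its convergence, again uniformly in $\omega$,
\[
-1_{\mathcal G_n}(\omega)\,|z_\omega|^2\,\partial_\ell\Psi_n(\ell_n,v)/g_n=|z_\omega^*|^2h(|z^*_\omega|)/\kappa+o(1),
\]
and the right side is bounded. The last integral is therefore $\kappa Q+o(\varepsilon)$. Lemma~\ref{l:sos} yields
\[
P(\text{rejection}\mid A)\le\alpha-\frac{\kappa Q}{2n}+o(\varepsilon/n)\le\alpha-\frac{c\varepsilon}n
\]
for all $n\ge n_0(d,\alpha)$ and all $U$. Averaging over $A$ proves the inequality. For a polynomial band, the unit vectors $\bm x/|\bm x|$ have first coordinate bounded away from zero. Hence $U$ is never the whole sphere, $\varepsilon>0$ for every $A$, and the inequality is strict. \qed

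\subsection{Proof of parts (b) and (c)}

(b) Put $\beta=\delta^2/(1-r^2)\le1$ and $\alpha_1=\alpha\sqrt{1+\bar\Lambda^2}$. We first show that failure to cover implies $p_0(r)\sqrt\beta\le\alpha_1$. If $\lambda\le\bar\Lambda$, this follows from
\[
\alpha>p_\nu(\xi)\ge\delta p_0(r)=p_0(r)\sqrt{\beta/(1+\lambda^2)}.
\]
If $\lambda>\bar\Lambda$, couple $T_\nu=\xi_n/\sqrt{1-|\xi_n|^2}$. Then $f(\xi_n)>r$ implies $f(T_\nu)>\lambda>\Lambda_\nu(A)$, so $p_0(r)\le\alpha$.

Apply Lemma~\ref{l:vor}(ii), with $N=n$, to continuous nonincreasing functions of $p_0(r)\sqrt\beta$ that decrease to the indicator of $[0,\alpha_1]$. Since $p_0(r)$ is uniform and independent of $B$,
\[
1-\CP_{n-d}\le P\{p_0(r)\sqrt B\le\alpha_1\}\le\alpha_1E(B^{-1/2}).
\]
For $B\sim\mathrm{Beta}(\nu/2,(d-1)/2)$ and $\nu\ge2$, the last expectation is the ratio of gamma functions in \eqref{e:explicit}.

(c) For $\cX=\R^d\setminus\{0\}$ the observed statistic has the law of $|T_\nu|$. The constant $\Lambda_k$ is the $(1-\alpha)$ quantile of $|T_k|$, which is smaller than $\Lambda_H$ when $k>\nu$. So $\CP_k<1-\alpha$.

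For a straight line, let $\Sigma$ tend to a rank-one matrix with kernel spanned by $(1,a)^T+(1,b)^T$. The arc of directions of $\Sigma^{1/2}(1,x)^T$, $a<x<b$, then has length tending to $\pi$. With its reflection it fills the circle in the limit. Write $Z=\Sigma^{1/2}Z_0$ and $W=\Sigma^{1/2}W_0\Sigma^{1/2}$, where the law of $(Z_0,W_0)$ is free of $\Sigma$. For each $(Z_0,W_0)$, the statistic and the critical constant converge to those for $\R^2\setminus\{0\}$. The coverage therefore converges to a number below $1-\alpha$. \qed

\section{Proofs of Proposition \ref{p:upper} and Theorem \ref{t:shape}}\label{a:rest}

\begin{proof}[Proof of Proposition \ref{p:upper}]
For $u\in U$ we have $\lambda\sqrt{1-(u\cdot\xi)^2}\ge r$. Since $W_\xi\preceq I$, Lemma~\ref{l:and} gives
\[
p_k(\xi)\le P\{f(W_\xi^{1/2}T_k)>r\}\le P\{f(T_k)>r\}.
\]
The densities of $\sqrt n\,T_k$ and $\sqrt n\,\xi_n$ are proportional to $(1+|z|^2/n)^{-(k+d)/2}$ and $(1-|z|^2/n)_+^{\nu/2-1}$. With $d$ and $n-k$ fixed, each of these functions is within $O(1/n)$ of $e^{-|z|^2/2}$ in $L^1$. The two laws are thus within $C/n$ in total variation, and $p_k(\xi)\le p_0(r)+C/n$. The band fails whenever the uniform variable $p_0(r)$ is below $\alpha-C/n$.
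\end{proof}

\begin{proof}[Proof of Theorem \ref{t:shape}]
We have $W=A^{1/2}W_\xi A^{1/2}\succeq\delta^2A$, so Lemma~\ref{l:and} gives $\Lambda^s(W)\ge\delta\Lambda^s(A)$. Also $\|Z\|_s=\delta\|A^{1/2}\tau\|_s$. The band therefore covers whenever $\|A^{1/2}\tau\|_s\le\Lambda^s(A)$. Given $A$, the vector $\tau$ has the law of $T_\nu$, so this event has probability $1-\alpha$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Berger, J. O. and Sun, D. (2008). Objective priors for the bivariate normal model. \emph{Ann. Statist.} 36, 963--982.

Geisser, S. and Cornfield, J. (1963). Posterior distributions for multivariate normal parameters. \emph{J. Roy. Statist. Soc. B} 25, 368--376.

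Hoel, P. G. (1954). Confidence bands for polynomial curves. \emph{Ann. Math. Statist.} 25, 534--542.

Hothorn, T., Bretz, F. and Westfall, P. (2008). Simultaneous inference in general parametric models. \emph{Biom. J.} 50, 346--363.

Kneser, M. (1951). \"Uber den Rand von Parallelk\"orpern. \emph{Math. Nachr.} 5, 241--251.

Langsrud, \O. (2005). Rotation tests. \emph{Stat. Comput.} 15, 53--60.

L\"auter, J. (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. \emph{Biometrics} 52, 964--970.

Montiel Olea, J. L. and Plagborg-M\o ller, M. (2019). Simultaneous confidence bands: theory, implementation, and an application to SVARs. \emph{J. Appl. Econometrics} 34, 1--17.

Pallmann, P., Ritz, C. and Hothorn, L. A. (2018). Simultaneous small-sample comparisons in longitudinal or multi-endpoint trials using multiple marginal models. \emph{Stat. Med.} 37, 1562--1576.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

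Rao, C. R. (1959). Some problems involving linear hypotheses in multivariate analysis. \emph{Biometrika} 46, 49--58.

Rao, C. R. (1965). The theory of least squares when the parameters are stochastic and its application to the analysis of growth curves. \emph{Biometrika} 52, 447--458.

Roy, S. N. and Bose, R. C. (1953). Simultaneous confidence interval estimation. \emph{Ann. Math. Statist.} 24, 513--536.

\emph{Satterthwaite-type approximation for suprema of studentized empirical processes.} Preprint, arXiv:2612.45061.

Severini, T. A., Mukerjee, R. and Ghosh, M. (2002). On an exact probability matching property of right-invariant priors. \emph{Biometrika} 89, 952--957.

Sun, J., Raz, J. and Faraway, J. J. (1999). Confidence bands for growth and response curves. \emph{Statist. Sinica} 9, 679--698.

Telschow, F. J. E. and Schwartzman, A. (2019). Simultaneous confidence bands for functional data using the Gaussian kinematic formula. arXiv:1901.06386.

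Tyler, D. E. (1987). Statistical analysis for the angular central Gaussian distribution on the sphere. \emph{Biometrika} 74, 579--589.

Yang, F., Han, Y., Liu, W. and Hall, I. (2026). Bayesian simultaneous credible bands for polynomial regression. arXiv:2606.28015.
\par}

\end{document}
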